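\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,algorithm,algorithmic,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\beps}{\bm{\epsilon}}

\title{\Large\textbf{Minimax Optimal Regression of Partially Observed\\ Dynamic Tensors with Fused Factors}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Dynamic tensor responses are often recorded on a small share of their entries. Zhou, Sun, Zhang and Li regress such a response on covariates through a low-rank coefficient tensor whose factors have length at most $d$, at most $s$ nonzero entries and at most $f$ constant pieces. Their error bound and their conditions depend on $s$, and gain nothing when $f$ is small. We show that $f$ governs the problem. For a projected gradient algorithm, we replace $s\log d$ in the squared error by $f\log(2+d/f)$, and we prove a matching minimax lower bound. For bounded rank and a warm start, the required squared signal-to-noise ratio falls from $s^2\log d$ to $f\log(2+d/f)$, and the required number of observed entries in the support falls from $s^{3/2}\log^4 d$ to $s\log d$. It falls further to $f\log d$ at the price of an extra error term that is necessary up to a logarithm. No minimal jump size is assumed, and the observation probabilities may be unequal and unknown. Under uniform sampling we also give a polynomial-time initialization for every rank, which needs about $f^{K/2}$ entries in the support for a response of order $K\ge3$.
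\end{abstract}

\section{Introduction}

Many studies record an array-valued outcome over time and ask how it depends on features of the subject. In longitudinal brain imaging, the outcome is a sequence of scans, some of which are missed. In online advertising, it is an array of click-through rates, most of which are never seen. Zhou, Sun, Zhang and Li (2023), hereafter ZSZL, proposed a regression model for such data in which the coefficient tensor has low CP rank and its factors are sparse and piecewise constant. Their simulations show a clear gain from the piecewise constant, or fusion, structure. Their main theorems do not show this gain, because the number of pieces $f$ is absent from the error bound. This article determines how much the fusion structure is worth.

Three lines of research bear on this question. The first is noisy tensor completion. For a tensor of order $K$ and side $d$, the polynomial-time methods of Xia et al.\ (2021) and Cai et al.\ (2022) attain a squared error essentially proportional to $d$ from about $d^{K/2}$ entries. Ma and Xia (2024) study inference from an accurate initial value with a sample size nearly linear in $d$. The second line adds side information. The sparse method of Ibriga and Sun (2023) keeps the exponent $3/2$ for $K=3$, while Yu and Xi (2022) and Li and Ng (2026) reach sample sizes nearly linear in the dimension. These two lines do not use the ordering of the coordinates, and so cannot estimate a slice in which nothing is observed. The third line uses piecewise constancy. Madrid-Padilla and Scott (2017) and Sun and Li (2019) impose it on the factors of a fully observed tensor, and Cao et al.\ (2026) study completion with total variation penalties. The tree estimators of Chatterjee and Goswami (2021) pay for the number of constant rectangles, which can be $f^K$ in our model. The closest result to ours is that of Xu et al.\ (2020), who obtain the rate $f\log(1+d/f)$ for a piecewise constant \emph{vector} under a convex loss with restricted strong convexity and smoothness. To our knowledge, no such rate was known for partially observed low-rank tensors.

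We prove this rate for an explicit algorithm, show that it is minimax optimal, and supply an initialization. Let $n$ be the number of subjects, $p$ the observation probability, $\sigma$ the noise level and $w^*_{\min}$ the smallest CP weight, and put $\nu=\sigma^2/(npw^{*2}_{\min})$. Table \ref{tab} compares our results with those of ZSZL. In addition, we remove their minimal gap condition, replace near orthogonality of the factors by a bound on a condition number, and allow unequal observation probabilities and block missingness. General observation mechanisms and initialization for rank $r>1$ were both left open by ZSZL.

\begin{table}[ht]
\centering\small
\caption{Sufficient conditions and errors for $K=3$, with bounded rank and mass parameter. Constants are omitted, and $\Lambda$ is a power of $\log d$.}\label{tab}
\begin{tabular}{|l|c|c|c|}\hline
 & entries $nps^3$ & signal $1/\nu$ & squared error\\ \hline
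ZSZL, warm start & $s^{3/2}\log^4d$ & $s^2\log d$ & $\nu s\log d$\\
Theorem \ref{thm:r}, warm start & $s\log d$ & $f\log(2+\frac df)$ & $\nu f\log(2+\frac df)$\\
Theorem \ref{thm:r}, warm start & $f\log d$ & $f\log(2+\frac df)$ & $\nu f\log(2+\frac df)+\frac{f\log d}{nps^3}$\\
Corollary \ref{cor}, no warm start & $\Lambda f^{3/2}$ & $\Lambda\min\{f^3,(\frac{fd}s)^{3/2}\}$ & as in the two rows above\\ \hline
\end{tabular}
\end{table}

The main difficulty is that, with about $f\log d$ entries, most slices can be empty. The loss then has no curvature along short spikes, although spikes are piecewise constant. We therefore work at a resolution matched to the sampling rate, and bound the nonlinear part of the loss uniformly by counting observations in products of level sets. The noise is bounded relative to the empirical norm, which avoids an extra logarithm. No step uses sample splitting.

We write $[d]=\{1,\ldots,d\}$ and use $\circ$ for the outer product. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix or tensor, and $\|\cdot\|_F$ is the Frobenius norm. The product $\cA\times_jU$ applies the matrix $U$ along mode $j$. The \emph{pieces} of a vector are its maximal constant runs, and a \emph{jump} is a boundary between two pieces. Positive constants $c,C$ depend only on $K$, $q$ and the constant $c_0$ below, and may change from line to line. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide such constants.

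Section \ref{sec:model} states the model, Section \ref{sec:est} gives the algorithm, and Section \ref{sec:theory} contains the error bounds, the lower bound and the initialization. The proofs are in the Supplementary Materials, which follow the references.

\section{Model}\label{sec:model}

Subject $i\in[n]$ has covariates $x_i\in\R^q$ and a response $\cY_i\in\R^{d_1\times\cdots\times d_K}$, $K\ge2$, whose last mode is time. Thus $K=m+1$ in the notation of ZSZL. Let $d=\max_jd_j\ge3$. For $\cA\in\R^{d_1\times\cdots\times d_K\times q}$ and $\omega\in[d_1]\times\cdots\times[d_K]$, let $\cA_\omega\in\R^q$ be the fiber at $\omega$. The model is
\begin{equation}\label{model}
\cY_{i\omega}=x_i^\top\cB^*_\omega+\mathcal E_{i\omega},\qquad
\cB^*=\sum_{k\in[r]}w_k^*\,\beta^*_{k,1}\circ\cdots\circ\beta^*_{k,K+1},
\end{equation}
with $w_k^*>0$ and unit vectors $\beta^*_{k,j}$. We see $\cY_{i\omega}$ when an indicator $\delta_{i\omega}$ equals one. The response factors obey the sparsity, fusion and mass conditions of ZSZL:
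\begin{equation}\label{structure}
\|\beta^*_{k,j}\|_0\le s,\qquad \beta^*_{k,j}\text{ has at most $f$ pieces},\qquad \|\beta^*_{k,j}\|_\infty\le\mu/\sqrt s,\qquad j\in[K].
\end{equation}
We may take $s\le d$, $f\le2s+1$ and $1\le\mu\le\sqrt s$. With the observation level $p$ of Assumption \ref{a:model} below, put
\[
S=s/\mu^2,\qquad N=npS^K,\qquad \nu=\sigma^2/(npw^{*2}_{\min}).
\]
Then $1\le S\le\min_jd_j$. For bounded $\mu$ and uniform sampling, $N$ is the order of the number of observed entries in the support of one component.

As in ZSZL, the error of an estimate of component $k$ is
\[
\epsilon_k=\max\Big\{|\hat w_k-w_k^*|/w_k^*,\ \max_{j\le K+1}\|\hat\beta_{k,j}-\beta^*_{k,j}\|\Big\},
\]
and we write $\beps=(\epsilon_1,\ldots,\epsilon_r)$. The labels and signs in \eqref{model} are chosen to agree with the initial value.

Given an initial value $\hat w_k^{(0)},\hat\beta^{(0)}_{k,j}$ with unit factors, set $\hat w=\min_k\hat w_k^{(0)}$. For $\theta=(\theta_{k,j})$, let $\cB(\theta)=\sum_k\hat w_k^{(0)}\theta_{k,1}\circ\cdots\circ\theta_{k,K+1}$. We use the loss
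\begin{equation}\label{loss}
\mathcal L(\theta)=\frac1{2np\hat w^2}\sum_{i,\omega}\delta_{i\omega}\big\{\cY_{i\omega}-x_i^\top\cB(\theta)_\omega\big\}^2
+\frac12\sum_{k\in[r]}\sum_{j\in[K]}\big(\langle\theta_{k,j},\hat\beta^{(0)}_{k,j}\rangle-1\big)^2 .
\end{equation}
The second term only fixes the scale of the response factors. The last factor absorbs that scale, so the term causes no bias.

\section{Estimation}\label{sec:est}

Fix an integer resolution $1\le\ell\le S$. Divide each $[d_j]$ into consecutive \emph{bins} whose lengths lie between $\ell$ and $2\ell-1$. A vector is \emph{binned} if it is constant on every bin, so that all vectors are binned when $\ell=1$. For an integer constant $M$, let $\tau=(M+1)f$ and
\[
\cC_j=\big\{v\in\R^{d_j}:\ v\text{ is binned},\ v\text{ has at most $\tau$ pieces},\ \|v\|_\infty\le2/\sqrt S\big\},\qquad j\in[K].
\]
Let $\cC_{K+1}=\R^q$, and let $\texttt{Segment}_j$ map a vector to any nearest point of $\cC_j$.

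\begin{algorithm}[ht]
\caption{Segmented gradient descent for \eqref{loss}}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{input:} the data, the initial value, $p$, $S$, $\tau$, $\ell$ and a step size $\eta$.
\STATE \textbf{initialization:} $\theta^{(0)}_{k,j}=\texttt{Segment}_j(\hat\beta^{(0)}_{k,j})$ for all $k,j$.
\FOR{$t=1,2,\ldots$}
\STATE step 1: compute $g=\theta^{(t-1)}-\eta\nabla\mathcal L(\theta^{(t-1)})$.
\STATE step 2: set $\theta^{(t)}_{k,j}=\texttt{Segment}_j(g_{k,j})$ for all $k,j$.
\ENDFOR
\STATE \textbf{output:} $\hat\beta^{(t)}_{k,j}=\theta^{(t)}_{k,j}/\|\theta^{(t)}_{k,j}\|$ and $\hat w_k^{(t)}=\hat w_k^{(0)}\prod_j\|\theta^{(t)}_{k,j}\|$.
\end{algorithmic}
\end{algorithm}

Step 1 of Algorithm \ref{alg:main} takes one pass over the observed entries. In step 2, the best constant on a given segment is the mean of $g_{k,j}$ on that segment, clipped to $[-2/\sqrt S,2/\sqrt S]$. The best segmentation is then found exactly by dynamic programming (Auger and Lawrence, 1989), in $O\{d+\tau(d/\ell)^2\}$ operations.

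This algorithm differs from that of ZSZL, and we make no claim about theirs. Their fusion operator keeps the largest first differences, and their analysis requires every true jump to be large. An exact projection does not need to locate the jumps. The use of a budget $\tau$ larger than $f$ is due to Jain et al.\ (2014) for sparse vectors and to Xu et al.\ (2020) for piecewise constant vectors. Our theory takes $r$, $f$, $S$ and the order of $p$ as known.

\section{Theory}\label{sec:theory}

We first list the conditions shared by all ranks. We then treat $r=1$ and $r>1$, prove a lower bound, and construct an initial value.

\begin{assumption}\label{a:model}
The following hold for a constant $c_0\ge2$.
\begin{enumerate}[(i)]
\item The covariates are nonrandom and $\|x_i\|\le c_0$.
\item The coefficient satisfies \eqref{model} and \eqref{structure}, and $w^*_{\max}\le c_0w^*_{\min}$.
\item The errors are independent, and $\E\exp(t\mathcal E_{i\omega})\le\exp(t^2\sigma^2/2)$ for all real $t$.
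\item The $\delta_{i\omega}$ are independent Bernoulli variables with means $p_{i\omega}\in[0,1]$, and are independent of the errors. For every $\omega$, the eigenvalues of $\Sigma_\omega=(np)^{-1}\sum_ip_{i\omega}x_ix_i^\top$ lie in $[1/c_0,c_0]$.
\end{enumerate}
\end{assumption}

\noindent
ZSZL assume $p_{i\omega}=p$. Here the individual probabilities are unknown, may depend on the covariates, and may equal zero or one. This also covers block missingness. Suppose that the patterns are independent across subjects and of the errors, but arbitrarily dependent within a subject, and that the eigenvalue bounds hold. If $np\ge C\log d$, the matrix Chernoff inequality (Tropp, 2012) and a union bound over $\omega$ show that the realized pattern satisfies (iv), with $p_{i\omega}=\delta_{i\omega}$ and constant $2c_0$, with probability at least $1-1/d$. One can then condition on the pattern.

For a confidence parameter $u\ge1$, define
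\begin{equation}\label{rates}
\rho_\ell=\frac{S\{\log(rd/\ell)+u\}}{N\ell},\qquad
\psi_\ell=\nu\Big\{f\log\Big(2+\frac d{f\ell}\Big)+u\Big\}+\frac{f(\ell-1)}S .
\end{equation}
The next three assumptions involve a small constant $c_*$, which is supplied by the theorems.

\begin{assumption}\label{a:obs}
The observation level satisfies $r\rho_\ell\le c_*$.
\end{assumption}

\noindent
This asks for about $r\log d$ observations per bin of the support. A bin may contain many slices.

\begin{assumption}\label{a:init}
The error of the initial value satisfies $\|\beps^{(0)}\|\le c_*$.
\end{assumption}

\noindent
An error $c_*/\sqrt r$ in each component suffices, whereas ZSZL require an error of order $r^{-2}$.

\begin{assumption}\label{a:size}
The sample size and the resolution satisfy $r\psi_\ell\le c_*$.
\end{assumption}

\noindent
This says only that the statistical error in our bound is below a constant.

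\subsection{Theory with $r=1$}

\begin{theorem}\label{thm:one}
There are constants $\eta,M,c_*,C$ and $\kappa<1$ with the following property. Suppose that $r=1$ and Assumptions \ref{a:model}, \ref{a:obs} and \ref{a:size} hold. With probability at least $1-Ce^{-u}$, for every initial value satisfying Assumption \ref{a:init} and every $t\ge1$, the output of Algorithm \ref{alg:main} satisfies
\[
\epsilon_1^{(t)}\le\underbrace{C\kappa^t\epsilon_1^{(0)}}_{\text{computational error}}+\underbrace{C\sqrt{\psi_\ell}}_{\text{statistical error}} .
\]
\end{theorem}

\noindent
The initial value may depend on the data. Three choices of $\ell$ explain the bound.

First, take $\ell=1$ and $u=\log d$, which is allowed when $N\ge CS\log d$. The statistical error is then
\[
\frac{C\sigma}{w_1^*}\sqrt{\frac{f\log(2+d/f)}{np}},\qquad\text{compared with}\qquad\frac{C\sigma}{w_1^*}\sqrt{\frac{s\log d}{np}}
\]
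in Theorem 1 of ZSZL. It vanishes when $\sigma=0$. For $K=3$ they assume $np\gtrsim\mu^3s^{-3/2}\log^4d$ and $1/\nu\gtrsim s^2\log d$. We need $np\gtrsim\mu^4s^{-2}\log d$ and $1/\nu\gtrsim f\log(2+d/f)$. Since $\mu\le\sqrt s$ and $f\le2s+1$, their conditions imply ours up to constants.

Second, for any rank and $u=\log d$, let
\begin{equation}\label{ell0}
\ell_0=\big\lceil rS\log(rd^2)/(c_*N)\big\rceil .
\end{equation}
For $r=1$ this choice is allowed as soon as $N\ge Cf\log d$ and $1/\nu\ge Cf\log(2+d/f)$. It adds at most $Cf\log(d)/N$ to the squared error. Consistent estimation is therefore possible when almost all slices are empty.

Third, if $S\asymp d$, $u$ is fixed and $\ell=\lceil cS/f\rceil$, the conditions become $N\gtrsim f\log(2f)$ and $1/\nu\gtrsim f$. They do not involve the dimension.

\subsection{Theory with $r>1$}

Let $T_k$ be the span of the tensors obtained from $\beta^*_{k,1}\circ\cdots\circ\beta^*_{k,K+1}$ by replacing one factor with an arbitrary vector.

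\begin{assumption}\label{a:cond}
For all $\cA_k\in T_k$, we have $c_0^{-1}\sum_k\|\cA_k\|_F^2\le\|\sum_k\cA_k\|_F^2\le c_0\sum_k\|\cA_k\|_F^2$.
\end{assumption}

\noindent
The lower inequality bounds the condition number of Breiding and Vannieuwenhoven (2018). The assumption holds, with a suitable constant, whenever three of the factor matrices $(\beta^*_{1,j},\ldots,\beta^*_{r,j})$ have their $r$ singular values bounded above and below. Indeed, well-conditioned linear maps in these three modes make the factors orthonormal. The images of the $T_k$ are then mutually orthogonal, because any two spanning tensors leave one of the three modes unreplaced. In particular, the incoherence $\xi=\max_{j\le K,\,k\ne k'}|\langle\beta^*_{k,j},\beta^*_{k',j}\rangle|$ need not be small, whereas ZSZL require $\xi\lesssim r^{-2}$.

\begin{theorem}\label{thm:r}
There are constants $\eta,M,c_*,C$ and $\kappa<1$, not depending on $r$, with the following property. Suppose that Assumptions \ref{a:model}, \ref{a:obs}, \ref{a:size} and \ref{a:cond} hold. With probability at least $1-Ce^{-u}$, the following hold for every initial value satisfying Assumption \ref{a:init} and every $t\ge1$.
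\begin{enumerate}[(a)]
\item The output of Algorithm \ref{alg:main} satisfies
\[
\|\beps^{(t)}\|\le C\kappa^t\|\beps^{(0)}\|+C\sqrt{r\psi_\ell}.
\]
\item Suppose also that $K\ge3$, $\ell=1$, $\Sigma_\omega$ does not depend on $\omega$, and
$r(\xi+\|\beps^{(0)}\|_\infty+\sqrt{\rho_1}+\sqrt{\psi_1})\le c_*$. Then
\[
\max_k\epsilon_k^{(t)}\le C\kappa^t\max_k\epsilon_k^{(0)}+C\sqrt{\psi_1}.
\]
\end{enumerate}
\end{theorem}

\noindent
Part (a) says that the root mean square error over the components obeys the rank-one bound. Part (b) bounds the worst component, which is the loss in Theorem 2 of ZSZL. Its conditions follow from theirs, up to constants, whenever $r\mu\le\sqrt s$. Indeed, with $u=\log d$ their conditions give $r^2\rho_1\lesssim r\mu/\sqrt s$ and $r^2\psi_1\lesssim r^2/s$.

\subsection{Minimax lower bound}

Let $\psi^*=\min_{1\le\ell\le S}\psi_\ell$, evaluated at $u=1$.

\begin{theorem}\label{thm:low}
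Let $K\ge3$, $5\le f\le s$, $\mu=2$, $d_1=\cdots=d_K=d\ge2rs$ and $0<\epsilon_0\le1/2$. Let the design satisfy Assumption \ref{a:model} with $p_{i\omega}=p$, let the errors be $N(0,\sigma^2)$, and let all weights equal a given $w$. There is a family of parameters satisfying \eqref{structure} and Assumption \ref{a:cond}, and one initial value with $\|\beps^{(0)}\|\le\epsilon_0$ for all its members, such that every estimator has
\[
\|\beps\|^2\ge c\min\{\epsilon_0^2,\ r\psi^*\}
\]
with probability at least $c$ under some member. If $nps^{K-1}\le1$, the same statement holds with $r\psi^*$ replaced by $rf/N$, even when $\sigma=0$.
\end{theorem}

\noindent
When $N\ge CrS\log(rd)$, every $\ell$ satisfies Assumption \ref{a:obs}. Theorems \ref{thm:r} and \ref{thm:low} then identify $r\psi^*$, whenever it is below a constant, as the minimax rate given a warm start. There is no logarithmic gap. Under the signal condition of ZSZL we have $\psi^*\asymp\nu f\log(2+d/f)$, which is the form of the rate for a single piecewise constant sequence (Gao et al., 2020).

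When there is at most one observation per slice on average, the second statement shows that an error term free of $\sigma$ cannot be avoided. Our upper bound on that term exceeds the lower bound by a factor of order $r\log(rd)$. We do not close this gap, nor do we determine the exact rate between the two sampling regimes.

\subsection{Initialization}

Assume now that $K\ge3$ and $p_{i\omega}=p$, so that $\Sigma_\omega=\Sigma=n^{-1}\sum_ix_ix_i^\top$. A warm start needs only constant accuracy, and at that accuracy the support of each factor can be described by about $f$ bins. Algorithm \ref{alg:init} therefore aggregates the data first. It then combines two known tools: Gram matrices with the diagonal removed (Montanari and Sun, 2018; Cai et al., 2022), and Jennrich's diagonalization (Leurgans et al., 1993; Bhaskara et al., 2014).

For a target accuracy $\epsilon_0$, put $\zeta=(\epsilon_0/r)^{C_1}$ and form bins at resolution $L=\lceil\zeta^2S/f\rceil$. Let the columns of $\Phi_j$ be the normalized indicators of the bins in mode $j$. A \emph{cell} $I$ is a product of $K$ bins. Define
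\[
\cZ_I=\frac{\Sigma^{-1}}{np\sqrt{|I|}}\sum_i\sum_{\omega\in I}\delta_{i\omega}\cY_{i\omega}x_i,\qquad
t_I=\frac{\lambda}{np\sqrt{|I|}}\Big(\sum_i\sum_{\omega\in I}\delta_{i\omega}\Big)^{1/2}.
\]
Here $\lambda=C_2\sigma\sqrt{\log(d/\epsilon_0)}$ if $f\le d/s$ or $S\le\zeta^{-2}$, which we call the thresholding case, and $\lambda=0$ otherwise.

\begin{algorithm}[ht]
\caption{Aggregated spectral initialization}\label{alg:init}
\begin{algorithmic}[1]
\STATE \textbf{input:} the data, $r,s,f,S,p,\sigma$ and $\epsilon_0$.
\STATE set $\hat\cZ_I=\cZ_I1\{\|\cZ_I\|>t_I\}$ for every cell $I$.
\STATE for $j\in[K]$, let $G_j$ be the Gram matrix of the rows of the mode-$j$ unfolding of $\hat\cZ$, with its diagonal set to zero if $S>\zeta^{-2}$; let $U_j$ hold its top $r$ eigenvectors.
\STATE form $\hat\cT=\hat\cZ\times_1U_1^\top\cdots\times_KU_K^\top$, and merge modes $3,\ldots,K+1$ into one.
\STATE contract the merged mode with independent standard Gaussian vectors $g,g'$ to get $r\times r$ matrices $\hat X,\hat X'$; let $\hat\Pi_1,\ldots,\hat\Pi_r$ be the spectral projectors of $\hat X(\hat X')^{-1}$.
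\STATE for each $k$, unmerge $\hat\cT\times_1\hat\Pi_k$ and apply $\Phi_jU_j$ along each mode $j\le K$, to get $\hat\cB_k$.
\STATE \textbf{output:} the leading left singular vectors $\hat\beta^{(0)}_{k,j}$ of the unfoldings of $\hat\cB_k$, and the contraction $\hat w_k^{(0)}$ of $\hat\cB_k$ with them, the last vector being signed so that $\hat w_k^{(0)}\ge0$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop}
Suppose that Assumption \ref{a:model} holds with $K\ge3$ and $p_{i\omega}=p$, and that each of the $K$ response factor matrices has $r$ singular values in $[1/c_0,c_0]$. There are constants $C_1,C_2,C_3$ with the following property. Let $0<\epsilon_0\le1/2$ and $\Lambda=\{r\mu\log(d)/\epsilon_0\}^{C_3}$, and suppose that
\begin{equation}\label{initcond}
N\ge\Lambda f^{K/2},\qquad 1/\nu\ge\Lambda\min\{f^K,(fd/s)^{K/2}\}.
\end{equation}
Then, with probability at least $1-\epsilon_0$, the output of Algorithm \ref{alg:init} satisfies $\|\beps^{(0)}\|\le\epsilon_0$ for some choice of labels and signs in \eqref{model}.
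\end{proposition}

\begin{corollary}\label{cor}
Under the conditions of Proposition \ref{prop} with $\epsilon_0\le c_*$, run Algorithm \ref{alg:init} and then Algorithm \ref{alg:main} with $\ell=\ell_0$. With probability at least $1-\epsilon_0-C/d$, for all $t\ge1$,
\[
\|\beps^{(t)}\|^2\le C\kappa^{2t}+Cr\nu f\log\Big(2+\frac df\Big)+C\,\frac{r^2f\log d}{N}\,1\{\ell_0>1\}.
\]
\end{corollary}

\noindent
For $s\asymp d$ and bounded $r$ and $\mu$, both requirements in \eqref{initcond} are $f^{K/2}$ up to logarithms. The corresponding requirements of the completion methods of Xia et al.\ (2021) and Cai et al.\ (2022) are $d^{K/2}$. If $f$ is bounded, a polylogarithmic number of entries thus suffices in polynomial time. For $f\asymp s$, the two requirements agree up to logarithms with the conjectured computational thresholds for tensor completion (Barak and Moitra, 2016) and for sparse rank-one recovery (Luo and Zhang, 2022). We do not prove a computational lower bound.

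\section*{References}
{\small\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Auger, I. and Lawrence, C. (1989). Algorithms for the optimal identification of segment neighborhoods. \emph{Bull. Math. Biol.} 51.
\item Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT}.
\item Bhaskara, A., Charikar, M., Moitra, A. and Vijayaraghavan, A. (2014). Smoothed analysis of tensor decompositions. \emph{STOC}.
\item Boedihardjo, M. (2024). Injective norm of random tensors with independent entries. arXiv:2412.21193.
\item Breiding, P. and Vannieuwenhoven, N. (2018). The condition number of join decompositions. \emph{SIAM J. Matrix Anal. Appl.} 39.
\item Cai, C., Li, G., Poor, H. V. and Chen, Y. (2022). Nonconvex low-rank tensor completion from noisy data. \emph{Oper. Res.} 70.
\item Cao, W., Chen, Y., Zhao, Q., Li, J. and Cichocki, A. (2026). Exponential-family tensor completion via nonconvex dual total-variation regularization. arXiv:2606.30958.
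\item Chatterjee, S. and Goswami, S. (2021). Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. \emph{Ann. Statist.} 49.
\item Dudley, R. (1978). Central limit theorems for empirical measures. \emph{Ann. Probab.} 6.
\item Gao, C., Han, F. and Zhang, C.-H. (2020). On estimation of isotonic piecewise constant signals. \emph{Ann. Statist.} 48.
\item Ibriga, H. and Sun, W. W. (2023). Covariate-assisted sparse tensor completion. \emph{J. Amer. Statist. Assoc.} 118.
\item Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. \emph{NeurIPS}.
\item Keshavan, R., Montanari, A. and Oh, S. (2010). Matrix completion from a few entries. \emph{IEEE Trans. Inform. Theory} 56.
\item Leurgans, S., Ross, R. and Abel, R. (1993). A decomposition for three-way arrays. \emph{SIAM J. Matrix Anal. Appl.} 14.
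\item Li, J. and Ng, M. K. (2026). Tensor completion using subspace information. arXiv:2609.24501.
\item Liu, H. and Barber, R. F. (2020). Between hard and soft thresholding: optimal iterative thresholding algorithms. \emph{Inf. Inference} 9.
\item Luo, Y. and Zhang, A. (2022). Tensor clustering with planted structures: statistical optimality and computational limits. \emph{Ann. Statist.} 50.
\item Ma, W. and Xia, D. (2024). Statistical inference in tensor completion: optimal uncertainty quantification and statistical-to-computational gaps. arXiv:2410.11225.
\item Madrid-Padilla, O. and Scott, J. (2017). Tensor decomposition with generalized lasso penalties. \emph{J. Comput. Graph. Statist.} 26.
\item Montanari, A. and Sun, N. (2018). Spectral algorithms for tensor completion. \emph{Comm. Pure Appl. Math.} 71.
\item Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22.
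\item Recht, B. (2011). A simpler approach to matrix completion. \emph{J. Mach. Learn. Res.} 12.
\item Sun, W. W. and Li, L. (2019). Dynamic tensor clustering. \emph{J. Amer. Statist. Assoc.} 114.
\item Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\item Tropp, J. (2016). The expected norm of a sum of independent random matrices: an elementary approach. \emph{High Dimensional Probability VII}.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Warren, H. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133.
\item Xia, D., Yuan, M. and Zhang, C.-H. (2021). Statistically optimal and computationally efficient low rank tensor completion from noisy entries. \emph{Ann. Statist.} 49.
\item Xu, S., Fan, Z. and Negahban, S. (2020). Tree-projected gradient descent for estimating gradient-sparse parameters on graphs. arXiv:2006.01662.
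\item Yu, C. L. and Xi, X. (2022). Tensor completion with nearly linear samples given weak side information. \emph{Proc. ACM Meas. Anal. Comput. Syst.} 6.
\item Zhou, J., Sun, W. W., Zhang, J. and Li, L. (2023). Partially observed dynamic tensor response regression. \emph{J. Amer. Statist. Assoc.} 118. arXiv:2002.09735.
\end{list}}

\appendix
\section*{Supplementary Materials}

\section{Preliminary lemmas}

Throughout Sections A and B, Assumptions \ref{a:model}, \ref{a:obs}, \ref{a:size} and \ref{a:cond} are in force. Write $\rho=\rho_\ell$, $\psi=\psi_\ell$, $w=w^*_{\min}$ and $a^2=f(\ell-1)/S\le\psi$. Define
\[
\langle\cA,\cA'\rangle_\Omega=\frac1{np}\sum_{i,\omega}\delta_{i\omega}(x_i^\top\cA_\omega)(x_i^\top\cA'_\omega),\qquad
\mathcal N(\cA)=\frac1{np}\sum_{i,\omega}\delta_{i\omega}\mathcal E_{i\omega}\,x_i^\top\cA_\omega .
\]
The mean of the first form is $\langle\cA,\cA'\rangle_\Sigma=\sum_\omega\cA_\omega^\top\Sigma_\omega\cA'_\omega$, and $\|\cdot\|_\Sigma\asymp\|\cdot\|_F$.

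For a collection $h=(h_{k,j})$, write $\|h_k\|^2=\sum_j\|h_{k,j}\|^2$ and $\|h\|^2=\sum_k\|h_k\|^2$. Let $\cH$ be the space of collections whose response factors are binned. Put
\[
\cD_\theta h=\sum_k\sum_{j\le K+1}\theta_{k,1}\circ\cdots\circ\theta_{k,j-1}\circ h_{k,j}\circ\theta_{k,j+1}\circ\cdots\circ\theta_{k,K+1}.
\]
Assumption \ref{a:cond} gives $\|\cD_{\beta^*}h\|_F\le C\|h\|$. If $\|\theta-\beta^*\|\le1$, multilinear expansion and the Cauchy--Schwarz inequality therefore give
\begin{equation}\label{lip}
\begin{split}
\|(\cD_\theta-\cD_{\beta^*})h\|_F&\le C\|\theta-\beta^*\|\,\|h\|,\\
\Big\|\sum_kw_k^*\,\theta_{k,1}\circ\cdots\circ\theta_{k,K+1}-\cB^*\Big\|_F&\le Cw\|\theta-\beta^*\|.
\end{split}
\end{equation}

For $j\le K$, let $\beta^\circ_{k,j}$ take on each bin the value of $\beta^*_{k,j}$ at the first coordinate of that bin. Let $\beta^\circ_{k,K+1}=\beta^*_{k,K+1}$ and $\cB^\circ=\sum_kw_k^*\beta^\circ_{k,1}\circ\cdots\circ\beta^\circ_{k,K+1}$. For $j\le K$, the vector $\beta^\circ_{k,j}$ is binned, has at most $f$ pieces and is bounded by $S^{-1/2}$. It differs from $\beta^*_{k,j}$ in at most $(f-1)(2\ell-2)$ coordinates, so
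\begin{equation}\label{approx}
\|\beta^\circ_{k,j}-\beta^*_{k,j}\|^2\le8a^2 .
\end{equation}

The first lemma bounds the relative concavity, in the sense of Liu and Barber (2020), of our projection. It is a version for bounded vectors of the key lemma of Xu et al.\ (2020).

\begin{lemma}\label{l:proj}
Let $j\le K$, $g\in\R^{d_j}$ and $v=\texttt{\upshape Segment}_j(g)$, and let $v^\circ\in\cC_j$ have at most $f$ pieces. With $\gamma=M^{-1/2}$,
\[
(1-\gamma)\|v-v^\circ\|^2\le\langle g-v^\circ,v-v^\circ\rangle .
\]
\end{lemma}

\begin{proof}
Put $A=\langle g-v,v^\circ-v\rangle$ and $B=\|v^\circ-v\|^2$. The claim is $A\le\gamma B$, so assume $A>0$. The vector $v'=v+\gamma(v^\circ-v)$ is binned and obeys the entry bound, and
\[
\|g-v'\|^2-\|g-v\|^2=-2\gamma A+\gamma^2B,\qquad \|g-v^\circ\|^2-\|g-v\|^2=-2A+B.
\]
If $v$ has at most $Mf$ pieces, then $v'\in\cC_j$, and optimality of $v$ gives $A\le\gamma B/2$.

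Otherwise, divide the pieces of $v$ into $M$ consecutive groups with at least $f$ pieces each. For each group, form the vector equal to $v^\circ$ on the group and to $v'$ elsewhere. Each jump of this vector is a jump of $v^\circ$, or a jump of $v$ not interior to the group. At least $f-1$ jumps of $v$ are interior to the group, so the vector lies in $\cC_j$. Compare $v$ with these $M$ vectors and average. This gives
\[
0\le(1-M^{-1})(-2\gamma A+\gamma^2B)+M^{-1}(-2A+B)\le-2\gamma A+2\gamma^2B.\qedhere
\]
\end{proof}

In the next lemma, part (a) is the usual tangent space bound (Recht, 2011), applied to binned directions. Part (b) plays the role of the random graph lemma of Keshavan et al.\ (2010).

\begin{lemma}\label{l:samp}
With probability at least $1-Ce^{-u}$, the following hold.
\begin{enumerate}[(a)]
\item For all $h,h'\in\cH$,
\[
|\langle\cD_{\beta^\circ}h,\cD_{\beta^\circ}h'\rangle_\Omega-\langle\cD_{\beta^\circ}h,\cD_{\beta^\circ}h'\rangle_\Sigma|\le C\sqrt{r\rho}\,\|h\|\|h'\|.
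\]
\item Let $k\in[r]$ and $\emptyset\ne G\subseteq[K]$. For $j\in G$, let $v_j$ be any binned vector with $\|v_j\|_\infty\le4/\sqrt S$. Let $v_j=\beta^\circ_{k,j}$ for $j\in[K]\setminus G$, and let $v_{K+1}\in\R^q$. For all such choices,
\[
\|v_1\circ\cdots\circ v_{K+1}\|_\Omega^2\le C\|v_{K+1}\|^2\Big\{\prod_{j\in G}\|v_j\|^2+\rho\sum_{j\in G}\|v_j\|^2\Big\}.
\]
\item $\|\cB^\circ-\cB^*\|_\Omega\le Cw\sqrt r\,a$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A binned vector $v$ has $\|v\|_\infty\le\|v\|/\sqrt\ell$. Since $\ell\le S$, it follows that
\[
\{x_i^\top(\cD_{\beta^\circ}h)_\omega\}^2\le Cr\|h\|^2/(\ell S^{K-1}),\qquad h\in\cH .
\]
The empirical form on $\cH$ is thus a sum of independent positive semidefinite matrices of norm at most $b=CrS/(N\ell)$. Its mean has norm at most $C$ by \eqref{lip} and \eqref{approx}, so its matrix variance is at most $Cb$. By the matrix Bernstein inequality (Tropp, 2012), its deviation is at most $C(\sqrt{bt}+bt)$ with probability at least $1-2\dim(\cH)e^{-t}$. We have $\dim\cH\le Crd/\ell$. Take $t=\log(rd/\ell)+u$, so that $bt=Cr\rho$.

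(b) We use the following consequence of Bernstein's inequality. If $W$ is a sum of independent variables with values in $[0,b]$, then
\begin{equation}\label{bern}
\mathbb P(W>2\E W+2bt)\le e^{-t}.
\end{equation}
For $j\in G$, let $A_j$ be a union of $n_j\ge1$ bins, and put
\[
W(A)=\frac1{np}\sum_{i,\omega}\delta_{i\omega}\|x_i\|^2\prod_{j\in G}1\{\omega_j\in A_j\}\prod_{j\in[K]\setminus G}\beta^\circ_{k,j}(\omega_j)^2 .
\]
Its mean is at most $C\prod_{j\in G}|A_j|$, and its summands are at most $CS^{|G|}/N$. Apply \eqref{bern} with $t=\{\log(rd/\ell)+u\}\sum_jn_j$. Each mode has at most $d/\ell$ bins, so
\[
\sum_{A_j\ne\emptyset}\Big(\frac{\ell e^{-u}}{rd}\Big)^{n_j}\le\exp(e^{-u}/r)-1\le2e^{-u}/r\le1 .
\]
A union bound over $k$, $G$ and the sets $A_j$ therefore costs at most $2^{K+1}e^{-u}$. Since $n_j\le|A_j|/\ell$, outside this event we have
\begin{equation}\label{box}
W(A)\le C\prod_{j\in G}|A_j|+C\rho S^{|G|-1}\sum_{j\in G}|A_j|
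\end{equation}
for all choices. The bound is trivial if some $A_j$ is empty.

Now take $A_j=\{l:v_j(l)^2>t_j\}$, and integrate \eqref{box} over $(t_j)\in[0,16/S]^G$. The integral of the left side, multiplied by $\|v_{K+1}\|^2$, is at least $\|v_1\circ\cdots\circ v_{K+1}\|_\Omega^2$. On the right side, $\prod_j|A_j|$ integrates to $\prod_j\|v_j\|^2$, and $|A_j|$ integrates to $(16/S)^{|G|-1}\|v_j\|^2$. This proves (b).

(c) The left side is zero if $\ell=1$. Let $\ell\ge2$. By \eqref{lip} and \eqref{approx}, the mean of $\|\cB^\circ-\cB^*\|_\Omega^2$ is at most $Cw^2ra^2$. Its summands are at most $Cr^2w^2/N$. Also $r^2u/N\le r^2\rho\ell/S\le2ra^2$. Apply \eqref{bern} with $t=u$.
\end{proof}

The last lemma combines Warren's sign pattern bound with the random separation argument of Dudley (1978).

\begin{lemma}\label{l:noise}
Fix an integer $R\ge1$. With probability at least $1-2e^{-u}$,
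\[
|\mathcal N(\cA)|\le C_M\,\sigma\sqrt{\frac{Rf\log\{2+d/(f\ell)\}+u}{np}}\;\|\cA\|_\Omega
\]
for every sum $\cA$ of $R$ rank-one tensors whose response factors are binned and have at most $2\tau$ pieces. The constant $C_M$ may also depend on $M$.
\end{lemma}

\begin{proof}
Condition on the indicators, and fix the allowed jump positions of every factor. The vectors $(\delta_{i\omega}x_i^\top\cA_\omega)_{i,\omega}$ then form a cone. This cone is the image of a polynomial map of degree $K+1$ in $V\le R(2K\tau+q)$ variables.

Suppose that the cone contains $P$ unit vectors at mutual distances at least $\varepsilon\in(0,2]$. A random Gaussian hyperplane separates a given pair with probability at least $\varepsilon/\pi$. By a union bound, there are $T=V+\lceil2\pi\varepsilon^{-1}\log P\rceil$ hyperplanes that give the $P$ vectors distinct strict sign patterns. By Warren (1968), $T\ge V$ polynomials of degree at most $K+1$ in $V$ variables have at most $\{4e(K+1)T/V\}^V$ strict sign patterns. Hence $z=P^{1/V}$ satisfies $z\le C\varepsilon^{-1}(1+\log z)\le C\varepsilon^{-1}\sqrt z$, and so $P\le(C/\varepsilon)^{2V}$.

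The entropy integral of the unit vectors in the cone is therefore at most $C\sqrt V$. By Dudley's tail bound (Vershynin, 2018, Theorem 8.1.6), their inner products with the error vector are all at most $C\sigma\sqrt{V+t}$ in absolute value, with probability at least $1-2e^{-t}$. There are at most $[e\{1+d/(2\tau\ell)\}]^{2\tau KR}$ choices of jump positions. Take $t$ to be $u$ plus the logarithm of this number.
\end{proof}

\section{Proofs of Theorems \ref{thm:one} and \ref{thm:r}}

Assumption \ref{a:cond} is automatic for $r=1$, so Theorem \ref{thm:one} is a case of Theorem \ref{thm:r}(a). We work on the events of Lemma \ref{l:samp} and of Lemma \ref{l:noise} with $R=(K+1)r$ and $R=K+1$. These events do not involve the initial value, and the rest of the proof is deterministic. Rescale the data so that $\hat w=1$. Then $w\asymp1$, and every $\hat w_k^{(0)}$ lies in $[1,C]$. The constant $c_*$ is chosen last.

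\medskip\noindent\textbf{Step 1: the target.}
For $j\le K$, put $b_{k,j}=\langle\beta^\circ_{k,j},\hat\beta^{(0)}_{k,j}\rangle$, and define
\[
\theta^\circ_{k,j}=\beta^\circ_{k,j}/b_{k,j},\qquad
\theta^\circ_{k,K+1}=\frac{w_k^*}{\hat w_k^{(0)}}\Big(\prod_{j\le K}b_{k,j}\Big)\beta^*_{k,K+1}.
\]
Then $\cB(\theta^\circ)=\cB^\circ$, and the second term of \eqref{loss} vanishes at $\theta^\circ$. By \eqref{approx}, both $|b_{k,j}-1|$ and $\|\theta^\circ_k-\beta^*_k\|$ are at most $C(\epsilon_k^{(0)}+a)$. For small $c_*$, each response factor $\theta^\circ_{k,j}$ thus lies in $\cC_j$, and it has at most $f$ pieces. Since $\texttt{Segment}_j$ returns a nearest point,
\begin{equation}\label{start}
\|\theta_k^{(0)}-\theta_k^\circ\|\le2\|\hat\beta_k^{(0)}-\theta_k^\circ\|\le C(\epsilon_k^{(0)}+a).
\end{equation}
The output map of Algorithm \ref{alg:main} is Lipschitz near $\theta_k^\circ$. At $\theta_k^\circ$ it returns the factors $\beta^\circ_{k,j}/\|\beta^\circ_{k,j}\|$ and the weight $w_k^*\prod_j\|\beta^\circ_{k,j}\|$. Hence, whenever $\|\theta_k^{(t)}-\theta_k^\circ\|\le c$,
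\begin{equation}\label{end}
\epsilon_k^{(t)}\le C(\|\theta_k^{(t)}-\theta_k^\circ\|+a).
\end{equation}

\medskip\noindent\textbf{Step 2: curvature.}
Let $J_\theta$ be the derivative of $\cB(\cdot)$ at $\theta$, and let $J=J_{\theta^\circ}$. Define a symmetric operator $H$ on $\cH$ by
\[
\langle h',Hh\rangle=\langle Jh',Jh\rangle_\Omega+\sum_k\sum_{j\le K}\langle h'_{k,j},\hat\beta^{(0)}_{k,j}\rangle\langle h_{k,j},\hat\beta^{(0)}_{k,j}\rangle .
\]
Write $h_{k,j}=t_{k,j}\beta^*_{k,j}+h^\perp_{k,j}$ with $h^\perp_{k,j}\perp\beta^*_{k,j}$. By Assumption \ref{a:cond},
\[
\|J_{\beta^*}h\|_\Sigma^2+\sum_k\sum_{j\le K}t_{k,j}^2\asymp\sum_k\Big\{\sum_{j\le K+1}\|h_{k,j}^\perp\|^2+\Big(\sum_{j\le K+1}t_{k,j}\Big)^2+\sum_{j\le K}t_{k,j}^2\Big\}\asymp\|h\|^2 .
\]
By \eqref{lip}, replacing $J_{\beta^*}$ with $J$ and $t_{k,j}$ with $\langle h_{k,j},\hat\beta^{(0)}_{k,j}\rangle$ changes the left side by at most $C(\|\beps^{(0)}\|+\sqrt r\,a)\|h\|^2$. The map $J$ is $\cD_{\beta^\circ}$ composed with a bounded rescaling of each $h_{k,j}$, so Lemma \ref{l:samp}(a) also holds for $J$. For small $c_*$ we conclude that
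\begin{equation}\label{curv}
\alpha I\preceq H\preceq\alpha^{-1}I
\end{equation}
for a constant $\alpha\in(0,1)$. Set $\eta=\alpha$, and choose $M$ so that $\gamma=M^{-1/2}\le\alpha^2/4$. Then $\|I-\eta H\|\le1-\alpha^2$.

\medskip\noindent\textbf{Step 3: the nonlinear terms.}
Let $\theta$ and $\theta^+$ be consecutive iterates, and let $\Delta=\theta-\theta^\circ$. We prove the two parts of the theorem together, using the following notation.
\begin{itemize}
\item For (a), let $h=\theta^+-\theta^\circ$, $y=\|\Delta\|$, $\vartheta=y+\sqrt{r\rho}$ and $\varepsilon=\sqrt{r\psi}$.
\item For (b), fix $k_0$, and let $h$ equal $\theta^+-\theta^\circ$ in component $k_0$ and zero elsewhere. Let $y=\max_k\|\Delta_k\|$, $\vartheta=r(y+\xi+\sqrt\rho)$ and $\varepsilon=\sqrt\psi$. Here $a=0$ and $\beta^\circ=\beta^*$.
\end{itemize}
Put $z=\|h\|$, $y_k=\|\Delta_k\|$ and $z_k=\|h_k\|$, and suppose that $\vartheta\le1$. The response factors of $\Delta$ and $h$ are binned, are bounded by $4/\sqrt S$, and have at most $2\tau$ pieces.

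Let $\mathcal R=\cB(\theta)-\cB^\circ-J\Delta$ and $\mathcal Q=(J_\theta-J)h$, and expand both around $\theta^\circ$. For each $k$, the tensor $\mathcal R$ contains a bounded number of rank-one terms, each with at least two factors from $\Delta_k$. The tensor $\mathcal Q$ contains a bounded number of terms, each with one factor from $h_k$ and at least one from $\Delta_k$. Every term thus has a perturbed response factor, and its unperturbed response factors are bounded multiples of the $\beta^\circ_{k,j}$. Lemma \ref{l:samp}(b) and $y_k\le1$ give
\[
\|\mathcal R\|_\Omega\le C\sum_k(y_k+\sqrt\rho)y_k,\qquad
\|\mathcal Q\|_\Omega\le C\sum_{k:\,h_k\ne0}(y_k+\sqrt\rho)(y_k+z_k).
\]
By \eqref{curv}, $\|Jh\|_\Omega\le Cz$, while $\|J\Delta\|_\Omega$ is at most $Cy$ in case (a) and $C\sqrt r\,y$ in case (b). Using the Cauchy--Schwarz inequality in case (a), we obtain in both cases
\begin{equation}\label{rem}
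\|\mathcal R\|_\Omega\le C\vartheta y,\qquad\|J\Delta\|_\Omega\|\mathcal Q\|_\Omega\le C\vartheta y(y+z),\qquad\|J_\theta h\|_\Omega\le C(y+z).
\end{equation}
Differentiating \eqref{loss} gives
\[
\langle\nabla\mathcal L(\theta),h\rangle=\langle\Delta,Hh\rangle+\langle J\Delta,\mathcal Q\rangle_\Omega+\langle\mathcal R+\cB^\circ-\cB^*,J_\theta h\rangle_\Omega-\mathcal N(J_\theta h).
\]
Lemma \ref{l:noise} applies to $J_\theta h$, with $R=(K+1)r$ in case (a) and $R=K+1$ in case (b). Together with \eqref{rem} and Lemma \ref{l:samp}(c), it yields
\begin{equation}\label{grad}
|\langle\nabla\mathcal L(\theta),h\rangle-\langle\Delta,Hh\rangle|\le C(\vartheta y+\varepsilon)(y+z).
\end{equation}

\medskip\noindent\textbf{Step 4: contraction.}
We claim that
\begin{equation}\label{lin}
\langle(I-\eta H)\Delta,h\rangle\le(1-\alpha^2+C\vartheta)yz .
\end{equation}
In case (a) this follows from Step 2. In case (b), Step 2 handles component $k_0$ of $\Delta$. Let $\Delta'$ consist of the other components. Its contribution is $-\eta\langle J\Delta',Jh\rangle_\Omega$. Because $\Sigma_\omega$ is constant, the $\Sigma$-inner product of two rank-one tensors factorizes over the modes. Because $K\ge3$, each pair of terms from $J\Delta'$ and $Jh$ has a response mode that is unperturbed in both, and this mode contributes a factor of at most $C\xi$. Hence $|\langle J\Delta',Jh\rangle_\Sigma|\le Cr\xi yz$. By Lemma \ref{l:samp}(a), passing to the empirical form adds at most $C\sqrt{r\rho}\,\sqrt r\,yz$. This proves \eqref{lin}.

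Apply Lemma \ref{l:proj} to each factor in $h$ and sum. The inequality of that lemma is trivial in the covariate mode. With \eqref{grad} and \eqref{lin}, we get
\[
(1-\gamma)z^2\le\langle\Delta-\eta\nabla\mathcal L(\theta),h\rangle\le(1-\alpha^2)yz+C(\vartheta y+\varepsilon)(y+z).
\]
Either $z\le y/2$, or $y+z\le3z$ and hence $(1-\gamma)z\le(1-\alpha^2+3C\vartheta)y+3C\varepsilon$. If $3C\vartheta\le\alpha^2/4$, both alternatives give
\[
z\le\kappa y+C'\varepsilon,\qquad\kappa=1-\alpha^2/2 .
\]
In case (b), take the maximum over $k_0$. Let $y^{(t)}$ be the value of $y$ at iteration $t$. By induction,
\[
y^{(t)}\le\kappa^ty^{(0)}+C'\varepsilon/(1-\kappa).
\]
The induction is valid because this bound, \eqref{start} and the assumptions give $\vartheta\le C\sqrt{c_*}$ at every iteration, which is small enough once $c_*$ is small. Now \eqref{start} and \eqref{end} prove both parts. \qed

\section{Proof of Theorem \ref{thm:low}}

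\noindent\textbf{The family.}
Fix an integer $1\le\ell\le s/f$. Put $g=\lfloor(f-3)/2\rfloor\ge f/6$ and $P=\lfloor d/(2g\ell)\rfloor$. Then $P\ge2$ and $\log P\ge c\log\{2+d/(f\ell)\}$. In the first half of $[d]$, choose $r$ disjoint intervals of length $\lceil s/2\rceil$, and let $b_1,\ldots,b_r$ be their normalized indicators. In the second half, choose $g$ disjoint zones, each made of $P$ slots of length $\ell$.

For each component $k$ and each zone, a \emph{label} selects one slot. Let $E_k$ be the union of the slots selected for component $k$. For a height $h$ with
\begin{equation}\label{height}
\ell h^2\le\min\{\epsilon_0^2/(2rg),\ \ell/s\},
\end{equation}
set
\[
\beta^*_{k,1}=(1-g\ell h^2)^{1/2}b_k+h1_{E_k},\qquad\beta^*_{k,j}=b_k\quad(2\le j\le K),
\]
and let $\beta^*_{k,K+1}$ be a fixed unit vector. Each response factor has at most $\lceil s/2\rceil+g\ell\le s$ nonzero entries and at most $2g+3\le f$ pieces, and is bounded by $2/\sqrt s$.

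The Gram matrix of the first mode has eigenvalues in $[3/4,5/4]$, and modes 2 and 3 are orthonormal. The argument following Assumption \ref{a:cond} therefore gives that assumption with constant $5/3$. The parameter with $h=0$ is an initial value with $\|\beps^{(0)}\|^2\le2rg\ell h^2\le\epsilon_0^2$.

Draw the $rg$ labels independently and uniformly. Given an estimator, decode each label as the slot whose indicator, multiplied by $h$, is nearest to $\hat\beta_{k,1}$ on that zone. Each wrong label contributes at least $\ell h^2/2$ to $\sum_k\|\hat\beta_{k,1}-\beta^*_{k,1}\|^2\le\|\beps\|^2$. Suppose that each label is decoded wrongly with probability at least $c'$. Then, with probability at least $c'/2$, a fraction at least $c'/2$ of the labels is wrong. On that event,
\begin{equation}\label{wrong}
\|\beps\|^2\ge c'rg\ell h^2/4 .
\end{equation}

\noindent\textbf{The first bound.}
Take the largest $h$ that satisfies \eqref{height} and $\ell h^2\le\nu\log(P)/(10c_0)$. Given all other labels, the Kullback--Leibler divergence between two values of one label is at most $c_0\ell h^2/\nu\le\log(P)/10$. Fano's inequality for $P\ge3$ and Pinsker's inequality for $P=2$ allow $c'=1/4$. With $A(\ell)=\nu\log\{2+d/(f\ell)\}$, the right side of \eqref{wrong} is at least
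\[
c\min\{\epsilon_0^2,\ rf\ell/s,\ rfA(\ell)\}.
\]
Let $\ell$ be the least integer in $[1,s/f]$ with $\ell/s\ge A(\ell)$. If $\ell\ge2$, then $(\ell-1)/s<A(\ell-1)\le2A(\ell)$. Thus $\psi^*\le\psi_\ell\le CfA(\ell)$, and this also holds if $\ell=1$. If there is no such integer, take $\ell=\lfloor s/f\rfloor$, for which $rfA(\ell)>rf\ell/s\ge1/2$. The first bound follows in both cases.

\medskip\noindent\textbf{The second bound.}
Let $\pi_0=nps^{K-1}\le1$, which forces $p\le1/2$. Take $\ell=\min\{\lceil1/\pi_0\rceil,\lfloor s/f\rfloor\}$, use only two slots in each zone, and take equality in \eqref{height}. One label affects the means of at most $2n\ell s^{K-1}\le4/p$ response entries. With probability at least $(1-p)^{4/p}\ge e^{-8}$, none of them is observed, and the data are then independent of that label. Hence \eqref{wrong} holds with $c'=e^{-8}/2$. Its right side is at least $c\min\{\epsilon_0^2,rf/(s\pi_0)\}$, and $s\pi_0=4^KN$. \qed

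\section{Proofs of Proposition \ref{prop} and Corollary \ref{cor}}

We use three known inequalities.
\begin{enumerate}[(F1)]
\item For independent centered random vectors $X_i$ and $k\ge2$ (Pinelis, 1994),
\[
\Big(\E\Big\|\sum X_i\Big\|^k\Big)^{1/k}\le Ck\Big\{\Big(\sum\E\|X_i\|^2\Big)^{1/2}+\Big(\sum\E\|X_i\|^k\Big)^{1/k}\Big\}.
\]
\item For independent centered symmetric matrices $X_i$ of size at most $d$ (Tropp, 2016),
\[
\E\Big\|\sum X_i\Big\|\le C\log(d)\Big\{\Big\|\sum\E X_i^2\Big\|^{1/2}+\big(\E\max_i\|X_i\|^2\big)^{1/2}\Big\}.
\]
\item A tensor of order $K$ with sides at most $d$ and independent centered entries has expected spectral norm at most $C\log^2(d)$ times the expected largest Euclidean norm of its fibers. This follows from Gaussian symmetrization and Theorem 1.1 of Boedihardjo (2024), applied conditionally on the entries.
\end{enumerate}
Rescale so that $w^*_{\min}=1$. Write $x\preccurlyeq y$ if $x\le\{r\mu\log(d)/\zeta\}^Cy$, with $C$ not depending on $C_3$. The constant $C_3$ is chosen last.

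\medskip\noindent\textbf{Step 1: the aggregated signal.}
Let $\bar\beta_{k,j}=\Phi_j^\top\beta^*_{k,j}$. The vectors $\cZ_I$ are independent, and
\[
\E\cZ=\bar\cB=\sum_kw_k^*\,\bar\beta_{k,1}\circ\cdots\circ\bar\beta_{k,K}\circ\beta^*_{k,K+1}.
\]
The count behind \eqref{approx}, at resolution $L$, gives $\|\Phi_j\bar\beta_{k,j}-\beta^*_{k,j}\|\le\sqrt8\,\zeta$. For large $C_1$, the matrices $(\bar\beta_{k,j})_k$ therefore have singular values in $[c,C]$.

The same is true of the columnwise Kronecker product of such a matrix with any matrix whose column norms lie in $[c,C]$. Indeed, its Gram matrix is an entrywise product of two Gram matrices, and the Schur product theorem applies. Hence the mode-$j$ unfolding $\bar B_j$ of $\bar\cB$ has rank $r$, with nonzero singular values in $[c,C]$.

We also have $\|\bar\beta_{k,j}\|_\infty^2\le2L/S$. If $S>\zeta^{-2}$, then $L/S\le2\zeta^2$, and so
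\begin{equation}\label{diag}
\|\mathrm{diag}(\bar B_j\bar B_j^\top)\|\le Cr^2\zeta^2\le\zeta .
\end{equation}

\medskip\noindent\textbf{Step 2: thresholding.}
In each response mode, take the bins that meet the support of some factor, and let $\mathbb A$ be the product of these sets of bins. Each support consists of at most $f$ intervals. The largest side $D_0$ of $\mathbb A$ thus satisfies $D_0\le r(s/L+2f)\preccurlyeq f$. The total number of bins in a mode is at most $d/L\preccurlyeq fd/s$.

For $I\notin\mathbb A$, conditionally on the indicators, each coordinate of $\cZ_I$ is sub-Gaussian with variance proxy $C\sigma^2\sum_{i,\omega\in I}\delta_{i\omega}/\{(np)^2|I|\}$. In the thresholding case with $C_2$ large, a union bound shows that $\hat\cZ$ vanishes outside $\mathbb A$ with probability at least $1-\epsilon_0/4$. In that case, let $\tilde\cZ$ be $\hat\cZ$ with all cells outside $\mathbb A$ set to zero, and put $D=D_0$. In the other case, let $\tilde\cZ=\hat\cZ=\cZ$, and let $D$ be the largest number of bins in a mode.

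It suffices to analyze $\tilde\cZ$. Its cells are independent, and it is supported on a fixed box that contains $\mathbb A$ and has sides at most $D$. All tensors in Steps 2 to 4 are restricted to this box. Put $\bar n=npL^K$. Condition \eqref{initcond} gives
\begin{equation}\label{small}
(D^{K/2}+f^{K/2})\nu+\frac{f^{K/2}}N+\frac{D^K\lambda^2}{np}\preccurlyeq\frac1\Lambda,\qquad
\frac1{\bar n}=\frac{(S/L)^K}N\preccurlyeq f^{K/2}.
\end{equation}
To verify the first bound, consider three cases. If $f\le d/s$, then $D\preccurlyeq f$ and $\nu\le f^{-K}/\Lambda$. If $S\le\zeta^{-2}$, then $D\preccurlyeq f\le3s\preccurlyeq1$ and $\nu\le1/\Lambda$. Otherwise $\lambda=0$, $D\preccurlyeq fd/s$ and $\nu\le(fd/s)^{-K/2}/\Lambda$.

Let $\mathcal W=\tilde\cZ-\cZ$, so that $\|\mathcal W\|_F^2\le\sum_It_I^2$. This last sum has mean at most $D^K\lambda^2/(np)\preccurlyeq1/\Lambda$. It is a sum of independent nonnegative variables, one for each $(i,\omega)$, bounded by $\lambda^2/(np\bar n)\preccurlyeq\nu f^{K/2}\preccurlyeq1/\Lambda$. Therefore $\E\|\mathcal W\|_F^4\preccurlyeq\Lambda^{-2}$.

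Put $\mathcal M=\E\tilde\cZ$ and $\Xi=\tilde\cZ-\mathcal M$. Since $\|\cB^*_\omega\|\le CrS^{-K/2}$ and $\E t_I^2=\lambda^2/(np)$,
\begin{equation}\label{var}
\|\mathcal M-\bar\cB\|_F^2\preccurlyeq1/\Lambda,\qquad\E\|\Xi_I\|^2\preccurlyeq\nu+1\{I\in\mathbb A\}/N .
\end{equation}

\medskip\noindent\textbf{Step 3: fibers.}
A fiber $F$ is a line of cells along one response mode. Arrange its vectors $\Xi_I$ as the rows of a matrix $\Xi_F$, and let $\Gamma=\max_F\|\Xi_F\|_F$, the maximum Frobenius norm over the fibers of all modes. We show that
\begin{equation}\label{fiber}
\E\Gamma^4\preccurlyeq\Lambda^{-2}.
\end{equation}
We have $\Xi=(\cZ-\E\cZ)+(\mathcal W-\E\mathcal W)$, and Step 2 handles the second part.

A fiber of $\cZ-\E\cZ$ is a sum of at most $nd(2L)^K$ independent centered vectors, one for each $(i,\omega)$. Their total variance is $\preccurlyeq D\nu+D_0/N\preccurlyeq1/\Lambda$. Each has $k$th moment at most
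\[
p\,\big\{C\sqrt k\,(\sigma+rS^{-K/2})/(npL^{K/2})\big\}^k .
\]
Take $k=\max(4,\lceil\log d\rceil)$. By \eqref{small}, the square of the last term in (F1) is
\[
\preccurlyeq(\nu+1/N)\,\bar n^{2/k-1}\le(\nu+1/N)(1+1/\bar n)\preccurlyeq1/\Lambda .
\]
There are at most $Kd^{K-1}$ fibers, so taking the maximum multiplies the $L^k$ norm by at most a constant. This proves \eqref{fiber}.

\medskip\noindent\textbf{Step 4: subspaces and core.}
Fix a mode $j$, and let $F$ run over its fibers. Before its diagonal is removed, the Gram matrix of $\tilde\cZ$ is $\sum_F(\mathcal M_F+\Xi_F)(\mathcal M_F+\Xi_F)^\top$. By \eqref{var}, its constant term differs from $\bar B_j\bar B_j^\top$ by $\preccurlyeq\Lambda^{-1/2}$ in Frobenius norm. By independence, the linear term $\sum_F\Xi_F\mathcal M_F^\top$ has expected squared Frobenius norm at most $\|\mathcal M\|_F^2\,\E\Gamma^2\preccurlyeq1/\Lambda$. Removing a diagonal cannot increase these norms.

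For the quadratic term, let $X_F$ be $\Xi_F\Xi_F^\top$ with its diagonal removed. These matrices are independent and centered, and $\|X_F\|\le\Gamma^2$. The matrix $\E X_F^2$ is diagonal, and its entry at the cell $I\in F$ is at most $\E\|\Xi_I\|^2\sum_{I'\in F}\E\|\Xi_{I'}\|^2$. At most $D_0^{K-1}$ fibers meet $\mathbb A$. By \eqref{var}, $D_0\le D$ and \eqref{small},
\begin{align*}
\Big\|\sum_F\E X_F^2\Big\|&\preccurlyeq D^K\nu^2+D_0^{K-1}(\nu+1/N)(D\nu+D_0/N)\\
&\preccurlyeq(D^{K/2}\nu+D_0^{K/2}/N)^2\preccurlyeq\Lambda^{-2}.
\end{align*}
So (F2) and \eqref{fiber} give $\E\|\sum_FX_F\|\preccurlyeq1/\Lambda$.

If $S>\zeta^{-2}$, the diagonal is removed, and \eqref{diag} bounds the resulting bias. If $S\le\zeta^{-2}$, the diagonal is kept. The diagonal of the quadratic term then has norm at most $D^{K-1}\Gamma^2\preccurlyeq\Gamma^2$.

Next, by (F3) and \eqref{fiber}, each of the $q$ covariate slices of $\Xi$ has expected spectral norm $\preccurlyeq\Lambda^{-1/2}$. Whatever the orthonormal matrices $U_j$ are, every entry of $\Xi\times_1U_1^\top\cdots\times_KU_K^\top$ is bounded by one of these norms, and there are $qr^K$ entries.

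Markov's inequality with $C_3$ large now gives the following. With probability at least $1-\epsilon_0/2$, we have $\hat\cZ=\tilde\cZ$ and
\[
\max_j\|G_j-\bar B_j\bar B_j^\top\|\le2\zeta,\qquad\|\hat\cT-\cT\|_F\le\zeta,\qquad\text{where }\cT=\bar\cB\times_1U_1^\top\cdots\times_KU_K^\top .
\]
On this event, the Davis--Kahan theorem and Step 1 give
\begin{equation}\label{sub}
\|\Phi_jU_jU_j^\top\bar\beta_{k,j}-\beta^*_{k,j}\|\le C\zeta .
\end{equation}

\medskip\noindent\textbf{Step 5: separating the components.}
Let $Q$ denote a quantity of the form $(r/\epsilon_0)^C$, where $C$ may change from line to line but does not depend on $C_1$. After merging modes, $\cT=\sum_ka_k\circ b_k\circ c_k$. By \eqref{sub} and Step 1, its three factor matrices have singular values in $[c,C]$. The first two, $A$ and $B$, are square.

The contraction of $\cT$ with $g$ is $X=A\,\mathrm{diag}(c_k^\top g)B^\top$, and $X'$ is defined likewise with $g'$. Hence
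\[
X(X')^{-1}=A\,\mathrm{diag}(\chi_k)A^{-1},\qquad\chi_k=c_k^\top g/c_k^\top g' .
\]
Given the data and $g'$, the difference $\chi_k-\chi_{k'}$ is Gaussian with standard deviation at least $c/\|g'\|$ for $k\ne k'$. By Gaussian tail and density bounds, with probability at least $1-\epsilon_0/2$, all of $\|g\|$, $\|g'\|$, $|c_k^\top g'|^{-1}$ and $|\chi_k-\chi_{k'}|^{-1}$ are at most $Q$.

For large $C_1$, the matrix $\hat X'$ is then invertible, and
\[
A^{-1}\hat X(\hat X')^{-1}A=\mathrm{diag}(\chi_k)+E,\qquad\|E\|\le Q\zeta .
\]
The Gershgorin discs of this real matrix are disjoint, so its eigenvalues $\hat\chi_k$ are real and simple. A unit eigenvector $v$ for $\hat\chi_k$ satisfies $(\hat\chi_k-\chi_{k'})v_{k'}=(Ev)_{k'}$. It is therefore within $Q\zeta$ of the $k$th coordinate vector $e_k$, up to sign. After relabeling, $\hat\Pi_k$ is thus within $Q\zeta$ of $\Pi_k=Ae_ke_k^\top A^{-1}$.

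Since $\cT\times_1\Pi_k=a_k\circ b_k\circ c_k$, this bound and \eqref{sub} give
\[
\|\hat\cB_k-w_k^*\beta^*_{k,1}\circ\cdots\circ\beta^*_{k,K+1}\|_F\le Q\zeta .
\]
By Wedin's theorem, the output factors are within $Q\zeta$ of the true ones up to sign. The output weight is nonnegative, so the product of these signs is one and the weight is within $Q\zeta$ of $w_k^*$. Hence $\|\beps^{(0)}\|\le Q\zeta\le\epsilon_0$ for large $C_1$. This proves Proposition \ref{prop}. \qed

\medskip\noindent\textbf{Proof of Corollary \ref{cor}.}
Assumption \ref{a:cond} holds, after enlarging $c_0$, by the argument that follows its statement. Proposition \ref{prop} gives Assumption \ref{a:init}. Take $u=\log d$, and note that $r\le d$ and $u\le f\log(2+d/f)$. The choice \eqref{ell0} gives Assumption \ref{a:obs} and
\[
r\psi_{\ell_0}\le2r\nu f\log(2+d/f)+C\,\frac{r^2f\log d}N\,1\{\ell_0>1\}.
\]
For large $C_3$, condition \eqref{initcond} makes this at most $c_*$ and ensures that $\ell_0\le S$. Theorem \ref{thm:r}(a) holds simultaneously for all admissible initial values, so it applies to the output of Algorithm \ref{alg:init}. \qed

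\end{document}
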